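# Online Matching with Minimum and Maximum Degrees on Both Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,d)$-graph has offline degrees at least $k$ and online degrees at most $d$. We ask what the two remaining degree bounds are worth. We study unweighted online bipartite matching when the offline degrees are known to lie in $[k,K]$ and the online degrees in $[\delta,d]$. In the nontrivial range, $k<d$ and $\delta<K$, the optimal fractional competitive ratio is between $1-\Lambda$ and $1-\Lambda+4/\delta$, where $\Lambda$ is the value of an explicit program in three variables. For $k\ge1$, a randomized integral algorithm achieves $1-\Lambda-5d/(\delta\sqrt k)$.

For nearly regular graphs, in which all degrees lie in $[k,d]$, we obtain the optimal randomized integral ratio as an explicit function of $d/k$, up to an additive $O(1/\sqrt k)$. For large degrees, this ratio exceeds the bound of Cohen and Peng for $(k,d)$-graphs exactly when $d/k<(3+\sqrt5)/2$. Finally, we consider a $(k,d)$-graph whose other side arrives online. For large degrees, the optimal fractional ratio is then $1-1/e$ whenever $k\le d/2$.

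**Keywords and phrases** Online matching, primal-dual analysis, nearly regular graphs, Ranking

## 1 Introduction

In online bipartite matching, requests arrive one at a time and must be assigned irrevocably to servers that are known in advance. Karp, Vazirani and Vazirani [11] showed that the optimal competitive ratio is $1-1/e$. One way to do better is to assume something about the degrees. Naor and Wajc [12] introduced $(k,d)$-graphs, in which every offline vertex has degree at least $k$ and every online vertex has degree at most $d$. For $k\le d$, Cohen and Peng [5] proved that the optimal fractional ratio on these graphs is
$$\tau(k,d)=1-(1-k/d)(1-1/d)^{d-k}.$$
As the degrees grow with $k/d=\alpha$, it tends to $\tau(\alpha)=1-(1-\alpha)e^{\alpha-1}$.

The definition uses two of the four possible degree bounds. These two ensure that no server is starved. They do not stop a request from having very few options, and the hard instance of [5] indeed ends with requests of degree one. In ad allocation, however, it is also natural that every ad slot interests many advertisers, and that no advertiser is eligible for too many slots relative to its budget.

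We therefore ask: *what is the optimal ratio when the minimum and the maximum degree are known on both sides?* This contains two simpler questions. How quickly does the problem become hard as a regular graph becomes irregular? And does it matter which side of a $(k,d)$-graph arrives online?

**Related work.** Buchbinder, Jain and Naor [4] achieved the fractional ratio $1-(1-1/d)^d$ for online degrees at most $d$, and Azar, Cohen and Roytman [2] proved it optimal. For $d=2$, the optimal integral ratio is strictly smaller [3]. For $k\ge d$, optimal deterministic algorithms are known for matching [12] and for $b$-matching [1], and Feng et al. [9] compare randomized algorithms. Cohen and Wajc [6] gave a randomized integral algorithm with ratio $1-O(\sqrt{\log d/d})$ on $d$-regular graphs.

The closest work is [5]. To our knowledge, $\tau(k,d)$ is the best previous fractional guarantee for graphs with all degrees in $[k,d]$, and the optimal ratio for this class has not been studied.

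**Our Contributions.** Let the offline degrees lie in $[k,K]$ and the online degrees in $[\delta,d]$, where $k<d$ and $\delta<K$. Section 2 defines a number $\Lambda$ that depends only on the ratios between these four bounds.

In Section 3, we give a $(1-\Lambda)$-competitive algorithm for fractional $b$-matching. In Section 4, we prove that no algorithm is better than $(1-\Lambda+4/\delta)$-competitive. In Section 5, we give an integral algorithm for unit capacities and $k\ge1$, whose additional loss is at most $5d/(\delta\sqrt k)$. It is a version of Ranking in which some offline vertices hold descending-price auctions.

Section 6 evaluates $\Lambda$. Suppose that all degrees lie in $[k,d]$, and put $w=d/k-1$ and $\alpha=k/d$. Let $\Omega\approx0.567$ solve $\Omega e^\Omega=1$, let $\varphi=(1+\sqrt5)/2$, and let $\sigma=\sigma(w)$ solve $\sigma e^\sigma=e^{w-1}/w$. Then $\Lambda=\lambda(w)$, where
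$$
\lambda(w)=\begin{cases}
w/(1+e^w) & 0<w\le\Omega,\\
(1-\alpha)\,\Omega & \Omega\le w\le1,\\
(1-\alpha)\,e^{-\sigma} & 1\le w\le\varphi,\\
(1-\alpha)\,e^{\alpha-1} & w\ge\varphi.
\end{cases}\tag{1}
$$
The optimal randomized integral ratio lies between $1-\lambda(w)-6/\sqrt k$ and $1-\lambda(w)+4/k$. As $w\to0$, the loss $\lambda(w)$ is asymptotically half of $1-\tau(\alpha)$.

For general bounds, we show that $1-\Lambda>\tau(\alpha)$ if and only if $K<k+(2-\alpha)\delta$. For a $(k,d)$-graph with its two sides exchanged, the optimal fractional ratio is $1-xe^{-x}$ up to an additive $4/k$, where $x=\min\{1,d/k-1\}$. Figure 1 compares the three classes. All our results concern unweighted graphs, and we do not determine the exact ratios at small degrees.

| $d/k$ | $10/9$ | $4/3$ | $3/2$ | $2$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|
| All degrees in $[k,d]$ | 0.9475 | 0.8609 | 0.8112 | 0.7164 | 0.6714 | 0.6577 |
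| $(k,d)$-graphs [5] | 0.9095 | 0.8053 | 0.7612 | 0.6967 | 0.6707 | 0.6577 |
| Sides exchanged | 0.9006 | 0.7612 | 0.6967 | 0.6321 | 0.6321 | 0.6321 |

**Figure 1** The optimal fractional ratios in the limit of large degrees.

## 2 Preliminaries

### The $b$-matching problem

The input is a bipartite graph $G=(L,R,E)$. The offline vertices $i\in L$ and their integer capacities $B(i)$ are known in advance. The online vertices $j\in R$ arrive in an adversarial order. When $j$ arrives, a fractional algorithm irrevocably chooses $x_{ij}\ge0$ for $i\in N(j)$, subject to $\sum_i x_{ij}\le1$ and $\sum_jx_{ij}\le B(i)$. Its value is $\mathrm{ALG}=\sum x_{ij}$. An integral algorithm has $x_{ij}\in\{0,1\}$. Randomized algorithms face an oblivious adversary.

We use weak duality in the following form. If $y,z\ge0$ and $y_i+z_j\ge\Gamma$ on every edge, then $\sum_iB(i)y_i+\sum_jz_j\ge\Gamma\cdot\mathrm{OPT}$.

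▶ **Definition 1.** Let $0\le k\le K$ and $1\le\delta\le d$ be integers. We call $G$ a *$(k,K;\delta,d)$-graph* if $kB(i)\le|N(i)|\le KB(i)$ for all $i\in L$, and $\delta\le|N(j)|\le d$ for all $j\in R$.

The algorithm knows these four numbers. If $k\ge d$, assigning $1/d$ to the first $dB(i)$ edges of each $i$ saturates $L$. If $K\le\delta$, splitting every online vertex evenly saturates $R$. **We assume from now on that $k<d$ and $\delta<K$.**

### The program

Define
$$F(a,b,c)=\delta e^c+(d-\delta)e^{b+c}+da+\delta b-k,$$
and
$$\Lambda=\max\ \frac{(d-k)(a+b+c)}{F(a,b,c)},$$
where the maximum is over $a,b,c\ge0$ satisfying
$$da+\delta b\le k,\tag{C1}$$
$$da+\delta b+\delta c\le K-\delta.\tag{C2}$$
The feasible set is compact, and $F\ge d-k$ on it. Since $K>\delta$, we have $\Lambda>0$. The variables will be the lengths of three stages of the hard instance. The Lagrange multipliers will be the parameters of the algorithms.

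Fix a maximizer $(a,b,c)$ and put $\rho=\Lambda/(d-k)$. This point also maximizes the concave function $\Phi=a+b+c-\rho F$, and the maximum is $0$. The constraints are linear, so there are Karush–Kuhn–Tucker multipliers $\mu,\xi\ge0$ for (C1) and (C2), respectively. Each vanishes unless its constraint is tight. Writing
$$\eta=\rho+\mu+\xi,\qquad s_1=1-\delta\eta,\qquad s_2=1-\delta\xi,$$
the optimality conditions are
$$1\le d\eta,\quad\text{with equality if }a>0,\tag{2}$$
$$s_1\le\rho(d-\delta)e^{b+c},\quad\text{with equality if }b>0,\tag{3}$$
$$s_2\le\rho\delta e^c+\rho(d-\delta)e^{b+c},\quad\text{with equality if }c>0.\tag{4}$$
Conversely, suppose that a feasible point and numbers $\rho>0$ and $\mu,\xi\ge0$ satisfy (2)–(4), complementary slackness, and $\Phi=0$. By concavity, the point is then a maximizer and $\Lambda=(d-k)\rho$.

▶ **Lemma 2.** *The following hold.*

1. *Condition (4) is always an equality.*
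2. *The number $V:=1-\eta k-\xi(K-k)$ satisfies $V=s_1b+s_2c\ge0$.*
3. *If $k\ge1$, then $\eta\le1/\delta$.*

**Proof.** For part 1, we may assume $c=0$. If $b>0$, then (3) gives
$$s_2=s_1+\delta(\rho+\mu)\ge\rho(d-\delta)e^b+\rho\delta.$$
If $b=0$, then $a>0$ because $\Lambda>0$. Hence (2) gives $s_2\ge1-d\xi=d(\rho+\mu)\ge\rho d$. In both cases the reverse of (4) holds.

For part 2, complementary slackness gives the first equation below. The second follows from $\Phi=0$ and part 1.
$$\mu k+\xi(K-\delta)=(\mu+\xi)(da+\delta b)+\xi\delta c,$$
$$a+b+c=s_2+\rho(da+\delta b-k).$$
Adding them and rearranging,
$$(1-d\eta)a+s_1b+s_2c=s_2-(\rho+\mu)k-\xi(K-\delta)=V.$$
The first term vanishes by (2). Moreover, $s_1b\ge0$ by (3), and $s_2>0$ by part 1.

Part 3 follows from (2) if $a>0$, and from (3) if $b>0$. Otherwise (C1) is slack, so $\mu=0$ and $s_1=s_2-\delta\rho\ge0$ by part 1. ◀

## 3 Fractional matching with two-sided degree bounds

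▶ **Theorem 3.** *For fractional online $b$-matching in $(k,K;\delta,d)$-graphs with $k<d$ and $\delta<K$, there is a deterministic $(1-\Lambda)$-competitive algorithm.*

### 3.1 The Quota-and-Water-Level algorithm

Call the first $kB(i)$ edges of an offline vertex $i$ *early*, and its other edges *late*. The *quota* $q_{ij}$ is $\eta$ for an early edge and $\xi$ for a late edge. For $j\in R$, let $q(j)=\sum_{i\in N(j)}q_{ij}$, and let $n(j)$ be the number of early edges at $j$.

We use the two-step design of [5], whose second step is the water-level algorithm [10]. Here late edges also have quotas, and the quotas of an online vertex may sum to more than one. The *level* $v_i$ is the amount that $i$ has received **in step 2 only**, divided by $B(i)$.

**Algorithm 1** Quota-and-Water-Level.

> When $j\in R$ arrives:
> 1. Give each $i\in N(j)$ the amount $q_{ij}/\max\{1,q(j)\}$.
> 2. Continuously assign the remaining volume $(1-q(j))^+$ to the neighbors of lowest level. Stop when the volume runs out or all neighbors have level $V$.

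### 3.2 The algorithm's feasibility

Each online vertex distributes at most one unit. An offline vertex $i$ receives at most $B(i)(\eta k+\xi(K-k))$ in step 1 and at most $B(i)V$ in step 2. By the definition of $V$, these amounts sum to $B(i)$.

### 3.3 The potential function

For $p\in[0,1]$, define
$$H(p)=\max\{\rho d,\ \rho\delta+s_1p,\ s_2p\}.$$
For $v\in[0,V]$, define
$$f(v)=\begin{cases}\exp(-b-c+v/s_1)&0\le v<s_1b,\\ \exp\big(-c+(v-s_1b)/s_2\big)&s_1b\le v\le V.\end{cases}$$

▶ **Lemma 4.** *The function $H$ is non-decreasing and $H(1)\le1$. The function $f$ is continuous and increasing, and $f(V)=1$. For all $v\in[0,V]$ and $p\in[0,1]$,*
$$\int_0^vf(u)\,du=H(f(v))-\rho d,\qquad\int_{\{u:\,f(u)<p\}}f(u)\,du=H(p)-\rho d.\tag{5}$$

**Proof.** Let $p_0=e^{-b-c}$ and $p_1=e^{-c}$. We claim that $H$ equals $\rho d$ on $[0,p_0]$, equals $\rho\delta+s_1p$ on $(p_0,p_1)$, and equals $s_2p$ on $[p_1,1]$.

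If $b>0$, the three lines have slopes $0\le s_1\le s_2$. By the equalities in (3) and (4), the first two meet at $p_0$ and the last two meet at $p_1$. This proves the claim in this case.

If $b=0$, then $p_0=p_1$, and equality in (4) gives $s_2p_1=\rho d$. The middle line is at most $\rho d$ at $0$, and also at $p_1$ by (3). Its slope is at most $s_2$. Hence it never exceeds the maximum of the other two lines, and the claim follows.

Thus $H$ is non-decreasing and $H(1)=s_2\le1$. The stated properties of $f$ follow from its definition and Lemma 2.

The claim also gives $H(f(0))=\rho d$. This includes the case $s_1b=0$, where $H$ is constant on $[0,p_1]$. On each piece of $f$, the derivative of $H(f(v))$ is $f(v)$, which proves the first identity. In the second identity, both sides vanish if $p\le f(0)$. Otherwise $p=f(v)$ for some $v$, and the first identity applies. ◀

In particular, $\Lambda\le\rho d\le1$. The next lemma is where the bounds on the online degrees enter.

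▶ **Lemma 5.** *For every $j\in R$ and $p\in[0,1]$, we have $p\,(1-q(j))^++\rho\,n(j)\le H(p)$.*

**Proof.** If $q(j)\ge1$, the left side is at most $\rho d$. Otherwise, with $D=|N(j)|$ and $n=n(j)$, it equals
$$p\,\big(1-\eta n-\xi(D-n)\big)+\rho n.$$
This is affine in $(n,D)$ on the polygon $0\le n\le D$, $\delta\le D\le d$. At the vertices $(0,\delta)$, $(\delta,\delta)$, $(0,d)$ and $(d,d)$, its values are
$$s_2p,\qquad\rho\delta+s_1p,\qquad(1-d\xi)p,\qquad\rho d+(1-d\eta)p.$$
The third is at most $s_2p$, and the fourth is at most $\rho d$ by (2). ◀

### 3.4 The algorithm's competitive ratio

**Proof of Theorem 3.** Let $p_j=f(\min_{i\in N(j)}v_i)$, evaluated just after $j$ is processed. Using the final levels $v_i$, set
$$y_i=\rho k+\int_0^{v_i}f(u)\,du,\qquad z_j=1-H(p_j).$$
These are nonnegative. Levels never decrease, so for every edge $(i,j)$, Lemma 4 gives
$$y_i+z_j\ge\rho k+H(p_j)-\rho d+1-H(p_j)=1-\Lambda.$$

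It remains to show that the dual objective is at most $\mathrm{ALG}$. Each $i$ has exactly $kB(i)$ early edges, so $\sum_iB(i)\rho k=\sum_j\rho\,n(j)$. Let $u_j$ be the volume that $j$ assigns in step 2. All of it is placed at levels where $f\le p_j$. Therefore
$$\sum_iB(i)y_i+\sum_jz_j\le\sum_j\big(\rho\,n(j)+p_ju_j+1-H(p_j)\big).$$
We compare the term of $j$ with the amount that $j$ allocates.

*Case 1: $j$ allocates one unit.* Then $u_j=(1-q(j))^+$, and the term is at most $1$ by Lemma 5.

*Case 2: $j$ allocates less than one unit.* Then $q(j)<1$ and $p_j=f(V)=1$. Lemma 5 with $p=1$ bounds the term by $q(j)+u_j$, which is the amount allocated.

Weak duality completes the proof. ◀

## 4 Upper bounds

▶ **Theorem 6.** *Let $k<d$ and $\delta<K$. No online algorithm for $(k,K;\delta,d)$-graphs is better than $(1-\Lambda+4/\delta)$-competitive. This holds for randomized fractional algorithms, even with unit capacities.*

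The claim is trivial for $\delta=1$, so assume $\delta\ge2$. We start with the grouping and dropping construction of [2, 5], using two group sizes. Some vertices are dropped before they reach degree $k$, and their degrees are repaired at the end. This saves degree at the vertices that are never dropped.

### 4.1 The instance

Let
$$T_1=\lfloor da\rfloor,\qquad T_2=\lfloor(\delta-1)b\rfloor,\qquad T_3=\lfloor(\delta-1)c\rfloor,$$
and put $T'=T_1+T_2$ and $T=T'+T_3$. By (C1) and (C2), $T'\le k$ and $T\le K-\delta$. Let $D_t=d$ for $t\le T_1$, and $D_t=\delta$ for $T_1<t\le T$.

The set $L$ consists of a *pool* of $M_1$ vertices and $m$ *spare* vertices, where $m$ is specified below. We take $M_1$ large and sufficiently divisible.

**Dropping.** In round $t=1,\dots,T$, partition the current pool, of size $M_t$, into groups of size $D_t$. For each group, one online vertex arrives that is adjacent to the whole group. Then an independent, uniformly random member of each group leaves the pool. Thus $M_{t+1}=(1-1/D_t)M_t$. Let $S$ be the final pool.

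**Saturating.** Partition $S$ into groups of size $\delta$. Each group receives $\max\{\delta,k-T\}$ online vertices adjacent to the whole group. The degree of each vertex of $S$ becomes $\max\{T+\delta,k\}\in[k,K]$.

**Repairing.** A vertex dropped in round $t$ has degree $t\le K$ and lacks $(k-t)^+$ edges. Let $U$ be the total number of missing edges, and set $m=U/(d-k)$. These numbers are deterministic and proportional to $M_1$. We may therefore assume that $m=0$ or that $m$ is an integer with $m\ge k$.

If $m>0$, index the spare vertices and $m$ new online vertices by $\mathbb Z_m$. Join online vertex $j$ to the spare vertices $j,\dots,j+k-1$. List the $U$ missing edges vertex by vertex, and attach the $s$-th one to online vertex $s\bmod m$. No parallel edges arise, since each dropped vertex occupies at most $k\le m$ consecutive positions in the list. The new online vertices have degree $d$, and the spare vertices have degree $k$.

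The result is a $(k,K;\delta,d)$-graph with $\mathrm{OPT}=|L|$. Indeed, each dropped vertex can be matched to the online vertex of its last group, $S$ to the saturating vertices, and the spare vertices to the repairing vertices.

### 4.2 Bounding the gain

Let $x=\sum_{t\le T}1/D_t$.

▶ **Lemma 7.** *Every online algorithm satisfies $\mathbb E[\mathrm{ALG}]\le|L|-x|S|$.*

**Proof.** Condition on the history up to and including the assignments of round $t$. Each vertex of the current pool ends in $S$ with probability $|S|/M_t$. The round has $M_t/D_t$ online vertices. Hence the expected volume that the dropping rounds assign outside $S$ is at most
$$\sum_t\frac{M_t}{D_t}\Big(1-\frac{|S|}{M_t}\Big)=M_1-|S|-x|S|.$$
The set $S$ receives at most $|S|$ in total, and the repairing vertices assign at most $m$. Adding the three bounds proves the lemma. ◀

▶ **Lemma 8.** *We have $(d-k)|L|\le F(a,b,c)\,|S|$.*

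**Proof.** Let $M'=M_{T_1+1}$ and $M''=M_{T'+1}$. A vertex dropped in round $t$ lacks at most $k-\min\{t,T'\}$ edges. The sum of $\min\{t,T'\}$ over the dropped vertices is
$$\sum_{t\le T'}(M_t-|S|)=d(M_1-M')+\delta(M'-M'')-T'|S|,$$
where we used $M_t=D_t(M_t-M_{t+1})$. There are $M_1-|S|$ dropped vertices, so
$$(d-k)|L|=(d-k)M_1+U\le\delta M''+(d-\delta)M'+(T'-k)|S|.$$
Since $(1-1/\delta)^{-1}\le e^{1/(\delta-1)}$, we have $M''\le e^c|S|$ and $M'\le e^{b+c}|S|$. Finally, $T'\le da+\delta b$. ◀

**Proof of Theorem 6.** We have $x\ge(1-1/\delta)(a+b+c)-3/\delta$. Using Lemmas 7 and 8, together with $F\ge d-k$ and $\Lambda\le1$,
$$1-\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\ge\frac{(d-k)x}{F(a,b,c)}\ge\Big(1-\frac1\delta\Big)\Lambda-\frac3\delta\ge\Lambda-\frac4\delta.$$
The distribution of the instance does not depend on the algorithm. Hence some instance in its support witnesses this bound. ◀

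## 5 Integral matching

In this section, all capacities are one and $k\ge1$.

▶ **Theorem 9.** *For $(k,K;\delta,d)$-graphs with unit capacities, $1\le k<d$ and $\delta<K$, there is a randomized integral algorithm with competitive ratio at least*
$$1-\Lambda-\frac{5d\eta}{\sqrt k}\ \ge\ 1-\Lambda-\frac{5d}{\delta\sqrt k}.$$

We use the randomized primal-dual analysis of Ranking [7] and its interpretation by prices [8]. Random fixed prices take the place of the water level. Descending prices with random starting times take the place of the quotas. The idea of raising a vertex's priority with its current degree goes back to [12].

### 5.1 The Ranking-with-Auctions algorithm

Let $W=\lceil\sqrt k\rceil$. Put $q_t=\eta$ for $1\le t\le k$, and $q_t=\xi$ for $k<t\le K$. By Lemma 2, $V+\sum_tq_t=1$.

**Algorithm 2** Ranking-with-Auctions.

> Each $i\in L$ independently draws a *seed*, as follows.
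> - With probability $V$, it draws $v$ uniformly from $[0,V]$ and asks the price $f(v)$ on all its edges.
> - With probability $q_t$, for $t=1,\dots,K$, it chooses the *starting time* $t$. On its $s$-th edge it then asks the price $1$ if $s\le t$, and the price $(1-(s-t)/W)^+$ if $s>t$.
>
> When $j\in R$ arrives, match it to its cheapest unmatched neighbor, if there is one. Break ties by a fixed order on $L$.

Let $p_j$ be the price that $j$ pays, with $p_j=1$ if $j$ stays unmatched.

### 5.2 The revenue of an offline vertex

Fix $i\in L$ and the seeds of all other vertices. Let $\theta_j$ be the value of $p_j$ in the run with $i$ deleted. Deleting $i$ does not affect the prices that other vertices ask. The next lemma is the standard monotonicity property of Ranking.

▶ **Lemma 10.** *For every seed of $i$ and every $j\in R$, we have $p_j\le\theta_j$. If $i$ asks less than $\theta_j$ on the edge $(i,j)$, then $i$ is matched to $j$ or to an earlier vertex.*

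**Proof.** By induction, the unmatched set in the run with $i$ always contains the unmatched set in the run without $i$. Indeed, if the vertex chosen from the larger set belongs to the smaller set, then it is chosen there too. This gives $p_j\le\theta_j$.

Until $i$ is matched, the two runs make the same choices. So if $i$ is unmatched when $j$ arrives, every other unmatched neighbor of $j$ asks at least $\theta_j$. This gives the second claim. ◀

Let $\ell=|N(i)|$, and write $\theta_1,\dots,\theta_\ell$ for the values $\theta_j$ of the neighbors of $i$, in order of arrival. Let $r_t$ be the price that $i$ receives when its starting time is $t$, with $r_t=0$ if it stays unmatched. Put $q(i)=\sum_{t\le\ell}q_t$ and $\varepsilon=5/\sqrt k$.

The key fact is that an auction with a random starting time earns almost the average competing price, however these prices fluctuate.

▶ **Lemma 11.** *We have $\sum_{t\le\ell}q_tr_t\ge\sum_{t\le\ell}q_t\theta_t-\varepsilon\,q(i)$.*

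**Proof.** Let $I$ be an interval of indices in $\{1,\dots,\ell\}$. Call $t\in I$ *good* if the window $\{t,\dots,t+W-1\}$ lies in $I$. For a good $t$, let $h_t$ be the number of indices $s$ in its window such that
$$1-(s-t)/W\ge\theta_s.\tag{6}$$

We claim that $r_t\ge1-h_t/W$. This is clear if $h_t=W$. Otherwise, the first index $s$ in the window that violates (6) has $s-t\le h_t$. By Lemma 10, $i$ is matched no later than its $s$-th edge. Its prices are non-increasing, so $r_t\ge1-(s-t)/W$, and the claim follows.

A fixed $s\in I$ is counted in $h_t$ only if $0\le s-t\le W(1-\theta_s)$. This allows at most $W(1-\theta_s)+1$ values of $t$. At most $W$ indices of $I$ are not good. Therefore
$$\sum_{t\in I}(1-r_t)\le W+\frac{|I|}W+\sum_{s\in I}(1-\theta_s).$$

Apply this to $I=\{1,\dots,k\}$ with weight $\eta$, and to $I=\{k+1,\dots,\ell\}$ with weight $\xi\le\eta$. Since $q(i)\ge\eta k$, we obtain
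$$\sum_{t\le\ell}q_t(\theta_t-r_t)\le2W\eta+\frac{q(i)}W\le\Big(\frac{2W}k+\frac1W\Big)q(i)\le\varepsilon\,q(i).\qquad◀$$

### 5.3 The algorithm's competitive ratio

**Proof of Theorem 9.** Let $\pi_i$ be the price that $i$ receives, or $0$ if $i$ stays unmatched. Set
$$y_i=\pi_i+\rho k-\sum_{j\in N(i)}q_{ij}p_j+\varepsilon\,q(i),\qquad z_j=1-H(p_j)\ge0.$$

*Feasibility in expectation.* Fix an edge $(i,j)$ and all seeds except that of $i$. By Lemma 10, $i$ is matched whenever it asks a fixed price below $\theta_j$. Hence, by (5),
$$\mathbb E[\pi_i]\ge H(\theta_j)-\rho d+\sum_{t\le\ell}q_tr_t.$$
By Lemma 10 again, the sum subtracted in $y_i$ is always at most $\sum_{t\le\ell}q_t\theta_t$, and $z_j\ge1-H(\theta_j)$. Lemma 11 now gives
$$\mathbb E[y_i]\ge\rho k+H(\theta_j)-\rho d\ge0,\qquad\mathbb E[y_i+z_j]\ge1-\Lambda.$$
Both inequalities remain true after averaging over the other seeds.

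*The objective.* Every offline vertex has exactly $k$ early edges, so
$$\sum_iy_i+\sum_jz_j=\sum_j\Big(p_j\mathbf 1[j\text{ matched}]-q(j)p_j+\rho\,n(j)+1-H(p_j)\Big)+\varepsilon\sum_{(i,j)\in E}q_{ij}.$$
By Lemma 5, the term of a matched $j$ is at most $1$. An unmatched $j$ has $p_j=1$, so its term is $1-q(j)+\rho\,n(j)-H(1)\le0$.

The quotas sum to at most $1\le d\eta$ at each offline vertex, and to at most $d\eta$ at each online vertex. Thus $q/(d\eta)$ is a fractional matching, and $\sum q_{ij}\le d\eta\cdot\mathrm{OPT}$. Applying weak duality to the expected dual values yields
$$(1-\Lambda)\,\mathrm{OPT}\le\mathbb E[\mathrm{ALG}]+\varepsilon\,d\eta\cdot\mathrm{OPT}.$$
Finally, $\eta\le1/\delta$ by Lemma 2. ◀

## 6 Explicit ratios

### 6.1 Nearly regular graphs

▶ **Theorem 12.** *Let $1\le k<d$ and $w=d/k-1$, and let $\lambda$ be given by (1). Consider graphs with unit capacities in which all degrees lie in $[k,d]$.*

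- *The optimal fractional ratio lies in $[\,1-\lambda(w),\ 1-\lambda(w)+4/k\,]$.*
- *The optimal randomized integral ratio lies in $[\,1-\lambda(w)-6/\sqrt k,\ 1-\lambda(w)+4/k\,]$.*

**Proof.** Scaling the four degree bounds by a common factor scales $\rho,\mu,\xi$ inversely, and so preserves $\Lambda$ and $d\eta$. To solve the program, we may therefore take $k=\delta=1$ and $K=d=\Delta:=1+w$. Then
$$F=e^c+we^{b+c}+\Delta a+b-1,$$
and the constraints are $\Delta a+b\le1$ and $\Delta a+b+c\le w$. In each range of $w$, we exhibit a solution of the optimality conditions.

*Case 1: $w\le\Omega$.* Take
$$(a,b,c)=(0,w,0),\qquad\rho=\frac1{1+e^w},\qquad\mu=0,\qquad\xi=\rho(1-w)e^w.$$
The point is feasible and (C2) is tight. Since $F=w(1+e^w)$, we have $\Phi=0$. Also $\eta=1-\rho we^w$, so (3) and (4) are equalities. Finally,
$$\Delta\eta-1=\frac{w(1-we^w)}{1+e^w}\in\Big[0,\frac18\Big].$$
The lower bound uses $w\le\Omega$, and the upper bound uses $w(1-w)\le1/4$. Thus (2) holds and $\Lambda=w\rho=\lambda(w)$.

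In the remaining cases, we take
$$\rho=\frac{e^{-b-c}}\Delta,\qquad\mu=\frac{e^{-b}-e^{-b-c}}\Delta,\qquad\xi=\frac{1-e^{-b}}\Delta.$$
Then $\Delta\eta=1$, and (2)–(4) are equalities. It suffices to find a feasible point at which (C1) is tight if $c>0$, (C2) is tight if $b>0$, and
$$\Delta(a+b+c)=e^{-b-c}F.\tag{7}$$
Such a point gives $\Lambda=w\rho=(1-\alpha)e^{-b-c}$, where $\alpha=1/\Delta$.

*Case 2: $\Omega\le w\le1$.* Take $\Delta a=w-\Omega$, $b=\Omega$ and $c=0$. Constraint (C2) is tight, and (C1) holds because $w\le1$. Since $e^{-\Omega}=\Omega$, both sides of (7) equal $w(1+\Omega)$.

*Case 3: $1\le w\le\varphi$.* Take $c=w-1$, $b=\sigma-c$ and $\Delta a=1-b$. In this range,
$$(w-1)e^{w-1}\le e^{w-1}/w\le we^w.$$
Hence $w-1\le\sigma\le w$, and so $0\le b\le1$. Both constraints are tight. Since $e^{c-\sigma}=w\sigma$, both sides of (7) equal $w(1+\sigma)$.

*Case 4: $w\ge\varphi$.* Take $(a,b,c)=(\alpha,0,1-\alpha)$. Constraint (C1) is tight, and (C2) is equivalent to $w^2\ge w+1$. Both sides of (7) equal $\Delta$.

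In all cases, $\Lambda=\lambda(w)$ and $d\eta\le9/8$. Theorems 3, 6 and 9, applied with the original degrees, complete the proof. ◀

### 6.2 When the additional bounds help

▶ **Theorem 13.** *Let $k<d$, $\delta<K$ and $\alpha=k/d$. Then $1-\Lambda\ge\tau(\alpha)$, with equality if and only if $K\ge k+(2-\alpha)\delta$.*

**Proof.** Remove (C2) from the program. The point $(\alpha,0,1-\alpha)$ then satisfies the optimality conditions with
$$\rho=e^{\alpha-1}/d,\qquad\mu=1/d-\rho>0,\qquad\xi=0.$$
So the relaxed program has value $1-\tau(\alpha)$.

The function $\Phi$ is the sum of a concave function and the term $-\rho\delta e^c$, which is strictly concave in $c$. Hence every maximizer of the relaxed program has $c=1-\alpha$. Since $\mu>0$, every maximizer also has $da+\delta b=k$. Such a point satisfies (C2) exactly when $k+\delta(1-\alpha)\le K-\delta$. ◀

### 6.3 Exchanging the two sides

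▶ **Theorem 14.** *Let $1\le k<d$ and $x=\min\{1,d/k-1\}$. Consider graphs with unit capacities, online degrees at least $k$, and offline degrees at most $d$. The optimal fractional ratio lies between $1-xe^{-x}$ and $1-xe^{-x}+4/k$.*

**Proof.** This class is the union, over $D\ge k$, of the classes of $(0,d;k,D)$-graphs. For each $D$, constraint (C1) forces $a=b=0$, and then $F=De^c$. Thus
$$\Lambda=\max_{0\le c\le d/k-1}ce^{-c}=xe^{-x},$$
and Theorem 6 gives the upper bound.

For the algorithm, there are no early edges. Equality in (4) gives $s_2=x$, so every edge has quota $\xi=(1-x)/k$, and $V=x^2$. Algorithm 1 therefore does not depend on $D$, and Theorem 3 applies to the whole class. ◀

Since $1-\alpha<x\le1$, we have $1-xe^{-x}<\tau(\alpha)$ for every $\alpha=k/d\in(0,1)$. For large degrees, a $(k,d)$-graph is therefore strictly harder when its other side arrives online. For $k\le d/2$, the two degree bounds then improve on $1-1/e$ by at most $4/k$.
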